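\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\aff}{\mathsf{aff}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\own}{\mathsf{own}}
\newcommand{\plc}{\mathsf{plc}}
\newcommand{\dasm}{\textsc{DASM}}

\title{The Core of a Dichotomous Affiliate Market Can Be Empty:\\ Coalitions That Gain a Full Match}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Dichotomous Affiliate Stable Matching (\dasm{}) Problem, agents have approval preferences, and each employer also values the approved placements of its affiliates with a weight $\lambda\in[0,1]$. Knittel, Dooley and Dickerson showed that some matching always withstands deviations by an applicant--employer pair, and left coalitions to future work. We show that this guarantee does not extend to the core, and we measure by how much it fails. We have three results. (1)~For every $\lambda\in(0,1]$ there is a many-to-many instance in which every matching is blocked by a coalition that matches only internally and gives each member a gain of at least $1$, the value of a full match. (2)~This constant cannot be raised above $2$. It is exactly optimal when $1/\lambda$ is an integer and, for each affiliate, the employer approves all or none of the matches that anyone values. For general instances with $0<\lambda<1$, if deviating applicants must gain at least three matches, the largest gain that can be forced for employers lies between $1-\lambda$ and $1+\lambda$. (3)~For every fixed $\lambda\in(0,1)$, deciding whether the core is nonempty is NP-hard, even if all applicants have capacity one.
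\end{abstract}

\section{Introduction}\label{sec:intro}

A centralized matching market works only if its participants accept the outcome. In the stable marriage problem of Gale and Shapley~\cite{GS62}, it is enough to check pairs: if no two agents want to leave together, then no larger group does. This fails once agents care about the matches of others, a setting studied since Sasaki and Toda~\cite{ST96}. A university, for instance, may interview a candidate it has no interest in because another university will interview one of its own graduates in return. No applicant--employer pair can arrange such a trade, but a coalition can.

With rich preferences, coalitions are known to be hard to deter. Br\^anzei et al.~\cite{BMRLJ13} show that under additive externalities there may be no setwise stable matching, even when deviators expect the worst from everyone else, and that deciding existence is NP-hard. Their example uses negative values, and their blocking coalitions may include indifferent members. Konishi, Quint and Wako~\cite{KQW01} give an exchange economy with two types of indivisible goods, additively separable preferences, and an empty core. Dichotomous preferences~\cite{BM04} often remove such obstacles. Echenique, Goel and Lee~\cite{EGL24} prove that discrete exchange economies with dichotomous preferences have a nonempty weak core, and Cs\'aji and Nguyen~\cite{CN26} extend this to binary assignment valuations.

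Knittel, Dooley and Dickerson~\cite{KDD22} apply the same remedy to the affiliate matching model of Dooley and Dickerson~\cite{DD20}, in which a greedily stable matching need not exist. In their \dasm{} Problem, an approved match is worth $1$ to the agent who holds it, and an approved placement of an affiliate is worth $\lambda$ to the affiliated employer. They find, in quadratic time, a matching that is stable against an applicant and an employer who anticipate how their abandoned partners will react. In their Footnote~1 they suggest extending this notion to coalitions.

We ask how far such an extension can go. We use the most cautious kind of coalition: its members give up all their matches, rematch among themselves, count on nothing from outsiders, and must all strictly gain. At $\lambda=0$, some matching deters every such coalition. One might therefore expect that, for small $\lambda$, some matching limits what a coalition can offer all of its members to $O(\lambda)$. This is false. In a large enough market, any positive weight can force a gain of a full match.

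\medskip\noindent\textbf{Our contributions.} We prove the following.
\begin{itemize}
\item For every $\lambda\in(0,1]$, we construct a many-to-many instance in which every matching is blocked by a coalition whose members all gain at least $1$. For $\lambda<1$, a variant lets the applicants gain any prescribed number of matches while the employers gain at least $1-\lambda$ (\S\ref{sec:lower}).
\item Every instance has a matching against which no coalition can give all of its applicants a gain of $3$ and all of its employers a gain of $1+\lambda$. When $1/\lambda$ is an integer, the constant $1$ is exactly optimal among instances without \emph{split} applicants (Definition~\ref{def:split}), a class that contains our main example (\S\ref{sec:upper}).
\item For every fixed $\lambda\in(0,1)$, the core can be empty even when all applicants have capacity one, and deciding whether it is nonempty is NP-hard (\S\ref{sec:hard}).
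\end{itemize}

\section{Model Definition}\label{sec:model}

We recall the model of~\cite{KDD22} (\S\ref{sec:problem}) and then define coalitional deviations (\S\ref{sec:core}).

\subsection{The Dichotomous Affiliate Stable Matching Problem}\label{sec:problem}

An instance has a set $A$ of $n$ applicants and a set $E$ of $m$ employers. Each agent $u$ has a positive integer capacity $q(u)$. A \emph{matching} is a set $\mu\subseteq A\times E$ in which each agent $u$ appears at most $q(u)$ times. Each agent \emph{likes} some of the agents on the other side. Each applicant $a$ belongs to the set $\aff(f)$ of \emph{affiliates} of exactly one employer $f$, which has a preference $\pr_f^a:E\to\{0,1\}$ over the matches of $a$.

Fix a weight $\lambda\in[0,1]$. We call a pair $(a,e)$ with $a\in\aff(f)$ \emph{endorsed} if $\lambda>0$ and $\pr_f^a(e)=1$.

\begin{definition}
Let $\own_u(\mu)$ be the number of partners in $\mu$ that $u$ likes, and let $\plc_e(\mu)$ be the number of endorsed pairs in $\mu$ whose applicant is in $\aff(e)$. The \textbf{valuations} of $a\in A$ and $e\in E$ are
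\[
\val_a(\mu)=\own_a(\mu),\qquad \val_e(\mu)=\own_e(\mu)+\lambda\,\plc_e(\mu).
\]
\end{definition}

As in~\cite{KDD22}, an agent may be matched with a partner it does not like. Such a match uses capacity and adds nothing to $\own$. Our examples rely on this feature, since it lets an employer give up a good match of its own in exchange for placements of its affiliates.

\begin{definition}\label{def:split}
A pair is \textbf{useful} if it is endorsed or one of its agents likes the other. An applicant is \textbf{split} if some, but not all, of its useful pairs are endorsed.
\end{definition}

Thus an applicant is not split if its affiliated employer supports all of its useful matches, or none of them.

\subsection{Blocking Coalitions and the Core}\label{sec:core}

\begin{definition}
A \textbf{deviation} $(S,\nu)$ consists of a nonempty set $S\subseteq A\cup E$ and a matching $\nu$ that only matches agents of $S$. Against a matching $\mu$, the \textbf{gain} of $u\in S$ is $\val_u(\nu)-\val_u(\mu)$. The deviation \textbf{blocks} $\mu$ if all gains are positive. It \textbf{$(K,\gamma)$-blocks} $\mu$ if every applicant in $S$ gains at least $K$ and every employer in $S$ gains at least $\gamma$. The \textbf{core} is the set of matchings that no deviation blocks.
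\end{definition}

This is often called the weak core. Adding pairs to a matching never lowers a valuation, so a blocking coalition keeps its gains however the outsiders respond. Our lower bounds therefore hold whether deviators are pessimistic, neutral or optimistic about that response. They are consistent with the existence theorem of~\cite{KDD22}, in which at most two agents cheat and each breaks only one match.

\begin{definition}
The \textbf{instability} of an instance is
\[
\min_{\mu}\ \max_{(S,\nu)}\ \min_{u\in S}\ \bigl(\val_u(\nu)-\val_u(\mu)\bigr).
\]
\end{definition}

The deviation $(A\cup E,\mu)$ shows that the instability is nonnegative. It is zero exactly when the core is nonempty.

\section{\dasm{} Blocked by a Full Match}\label{sec:lower}

We now give our main result. This section describes the construction and the steps of its analysis. The proofs for this and the later sections appear in the Appendix.

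\begin{theorem}\label{thm:lower}
Let $\lambda\in(0,1]$.
\begin{enumerate}
\item[(a)] There is a \dasm{} instance with no split applicants in which every matching is $(1,1)$-blocked.
\item[(b)] If $\lambda<1$, then for every integer $K\ge1$ there is a \dasm{} instance in which every matching is $(K,1-\lambda)$-blocked.
\end{enumerate}
\end{theorem}

The instance has one \emph{sponsor} and many \emph{branches}. Each branch consists of a \emph{pool} and a chain of \emph{converters}.

A pool is a market with slightly more employers than applicants. As in the glove market of Shapley and Shubik~\cite{SS69}, competition leaves the long side with almost nothing, so pool employers are cheap to recruit. Yet a matching can divert only a small share of their capacity, or else the pool blocks it from within. A deviating coalition has no such limit, because it need not satisfy the pool applicants it leaves behind.

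The chain turns a large amount of capacity from a \emph{single} pool into one placement for the sponsor. Each converter trades its own matches for a larger number of placements, much as big items are traded for small ones in max--min allocation~\cite{BS06}. Spare capacity from different pools cannot be combined, so the sponsor gets almost nothing. It then recruits a few pools and blocks.

\paragraph{Parameters.} We treat both parts together. In case~(a) let $K=1$ and $\gamma=1$. In case~(b) let $\gamma=1-\lambda$. Set
\[
\kappa=\gamma+\lambda,\qquad \rho=\frac{\kappa}{\lambda}>1,\qquad \beta=\frac{\rho}{\rho-1},\qquad J=\Bigl\lceil\frac1\lambda\Bigr\rceil,
\]
\[
D=2K+J,\qquad T=\bigl\lceil 12(2+\beta)\rho^2D\bigr\rceil,\qquad Q=KT^2 .
\]
Note that $0<\gamma\le1\le\lambda J\le2$. The preferences inside a pool come from the following lemma.

\begin{lem}\label{lem:color}
There are an integer $h\ge Q$, sets $B$ and $O$ with $|B|=T^2h$ and $|O|=T^2h+Th$, and a red--blue coloring of $B\times O$ with the following property. For all $B'\subseteq B$ and $O'\subseteq O$ of size $h$ and every $t\in\{0,\dots,Q\}$, there are $B''\subseteq B'$ and $O''\subseteq O'$ of size $Q$ such that the red pairs in $B''\times O''$ form a $t$-regular bipartite graph.
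\end{lem}

Fix such an $h$ and coloring, and set
\[
b=T^2h,\qquad U=ThQ,\qquad G=5DJU,\qquad Y=12DU .
\]
Let $d$ be the least integer with $\rho^d\ge Y$, so that $\rho^d<\rho Y$. We will use the identities $bQ=TU$, $bK=hQ$ and $bKT=U$.

\paragraph{Favors.} A \emph{link} $e\to f$ between distinct employers is a supply of applicants called \emph{helpers}. Each helper $a$ is an affiliate of $f$ and likes $e$. The pair $(a,e)$ is its only endorsed pair, and no employer likes $a$. A match between $e$ and such a helper is a \emph{favor} from $e$ to $f$. It uses one unit of $e$'s capacity and gives $\lambda$ to $f$.

\paragraph{The instance.} The agents are listed below. There are no likes or endorsements other than those described.
\begin{itemize}
\item The \emph{sponsor} $g$ is an employer of capacity $G$. There are $G+2K+D$ branches.
\item The \emph{pool} of a branch has a copy of $B$ as applicants and a copy of $O$ as employers, all of capacity $Q$. In a red pair only the applicant likes the employer, and in a blue pair only the employer likes the applicant. Pool applicants are affiliates of $g$, and none of their pairs is endorsed.
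\item The \emph{converters} of a branch are employers $c_0,\dots,c_d$, with $q(c_0)=1$ and $q(c_i)=TU$ for $i\ge1$. The links of the branch are
\[
g\to o\to c_d\quad\text{for each pool employer }o,\qquad c_d\to c_{d-1}\to\dots\to c_0\to g .
\]
\item \emph{Reserves} are applicants that give converters an outside option. In case~(a), each converter has its own supply of reserves, who are its affiliates. It likes them, they like it, and these pairs are endorsed. In case~(b), there is one common supply of reserves, affiliated with $g$. They like and are liked by every converter, and none of their pairs is endorsed. In both cases, a converter receives $\kappa$ for each match with a reserve from its supply.
\item There are $(K-1)(G+1)$ further employers called \emph{padders}, with a link $g\to z$ to each padder $z$. Each has capacity $C$, the total capacity of all employers that are not padders.
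\end{itemize}
Every helper and reserve has capacity $K$ and also likes every padder. The size of each supply is twice the total capacity of all employers. Hence any matching leaves at least $C$ applicants of each supply unmatched. We call these applicants \emph{fresh}.

In case~(a) there are no padders. Each helper and reserve then has exactly one useful pair, which is endorsed, so no applicant is split.

\paragraph{Analysis.} Suppose that a matching $\mu$ is not $(K,\gamma)$-blocked. The next three lemmas describe $\mu$. The first concerns the pools.

\begin{lem}\label{lem:pool}
The employers of any one pool do at most $Y$ favors in total. If they receive no favors, then at least $b$ of them have value at most $3KT$.
\end{lem}

Call a converter $c$ \emph{short} if $\val_c(\mu)\le\kappa q(c)-\gamma$. Short converters can leave with fresh reserves, so there are few of them.

\begin{lem}\label{lem:short}
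At most $2(K-1)$ converters are short.
\end{lem}

If no converter of a branch is short, then one favor to the sponsor requires a number of favors that grows geometrically along the chain. This is more than the pool can spare.

\begin{lem}\label{lem:chain}
In a branch with no short converter, each converter does at most $Y$ favors, and $c_0$ does none.
\end{lem}

The sponsor thus receives at most $2(K-1)$ favors. There are also too many pools for it to do a favor in each of them. It can therefore recruit $b$ cheap employers in each of $D$ pools and send their capacity through the chains. Appendix~\ref{app:lower} proves the lemmas and checks that this deviation $(K,\gamma)$-blocks $\mu$, which gives Theorem~\ref{thm:lower}.

\section{Tightness of the Lower Bound}\label{sec:upper}

We next show that no instance is much worse than those of Theorem~\ref{thm:lower}, whatever its size and capacities.

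\begin{theorem}\label{thm:upper}
For every $\lambda\in[0,1]$, every \dasm{} instance has a matching against which every deviation contains at least one of the following:
\begin{enumerate}
\item an employer that gains less than $1+\lambda$;
\item a split applicant that gains at most $2$;
\item an applicant that is not split and gains at most $0$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:upper}, obtains a fractional solution from Scarf's lemma~\cite{Scarf67} and rounds it. This method is used by Nguyen and Vohra~\cite{NV18} and, for cores under dichotomous preferences, in~\cite{EGL24,CN26}. For $\lambda=0$ our argument is a direct adaptation of theirs. The extra difficulty for $\lambda>0$ is that the capacity constraint of a split applicant crosses the placement count of its affiliated employer. We hold back one unit of this applicant's capacity in the fractional solution, and then round its endorsed and unendorsed pairs separately. The theorem is an existence statement. We do not claim that the matching can be found efficiently, or that it is stable in the sense of~\cite{KDD22}.

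\begin{cor}\label{cor:tight}
For $\lambda=0$ the core is always nonempty. For $\lambda\in(0,1]$:
\begin{enumerate}
\item[(i)] The supremum of the instability over all instances lies in $[1,2]$.
\item[(ii)] Over instances with no split applicants, it lies in $[1,1+\lambda]$, and it equals $1$ if $1/\lambda$ is an integer.
\item[(iii)] Let $\lambda<1$ and let $K\ge3$ be an integer. The supremum of those $\gamma$ for which some instance has all of its matchings $(K,\gamma)$-blocked lies in $[1-\lambda,1+\lambda]$.
\end{enumerate}
\end{cor}

The worst-case instability therefore jumps at $\lambda=0$. The jump needs large markets. Against a matching that is in the core for weight $0$, every deviation has a member that gains at most $\lambda nm$ at weight $\lambda$. Any instance satisfying Theorem~\ref{thm:lower}(a) thus has $nm\ge1/\lambda$. Ours are far larger than this.

\section{Hardness with Unit Applicant Capacities}\label{sec:hard}

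The pools of \S\ref{sec:lower} use applicants of large capacity. When $\lambda<1$, these are not needed merely to empty the core.

\begin{theorem}\label{thm:hard}
For every fixed $\lambda\in(0,1)$, there are \dasm{} instances with an empty core in which all applicants have capacity one. Deciding whether the core is nonempty is NP-hard under this restriction.
\end{theorem}

Here a converter needs $r=\lceil1+1/\lambda\rceil$ favors before it will give up its only match. A group of $2r-1$ unit-capacity employers can pay just one converter, although $r+1$ of them are enough to attract one. Every matching wastes part of each group, and a sponsor who is left out can exploit the waste. Whether some sponsor must be left out depends on a set packing instance. Appendix~\ref{app:hard} gives the reduction.

\section{Conclusions \& Future Research}\label{sec:conclusions}

Approval preferences make affiliate markets stable against pairs, but not against coalitions. For every $\lambda\in(0,1]$, there is a market in which any matching leaves some coalition able to give each of its members the value of one more full match. No market forces a gain of more than two.

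Three questions remain. First, is the worst-case instability exactly $1$ when split applicants are allowed? Second, can the core be empty when $\lambda=1$ and all applicants have capacity one? Neither Theorem~\ref{thm:lower} nor Theorem~\ref{thm:hard} covers this case. Third, the coalitions in Theorem~\ref{thm:lower} are very large, and it would be useful to know what gain can be forced with coalitions of a given size.

\appendix
\section*{Appendix}

The Appendix contains all proofs, in the order of the sections above.

\section{Lower Bound Proofs (\S\ref{sec:lower})}\label{app:lower}

We begin with the coloring.

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Color the pairs independently and uniformly at random. Fix $B'$, $O'$ and $t$. Choose $\lfloor h/Q\rfloor$ disjoint subsets of size $Q$ in each of $B'$ and $O'$. Their products are $\lfloor h/Q\rfloor^2$ disjoint blocks of $Q^2$ pairs. A $t$-regular bipartite graph with $Q$ vertices per side exists: join $i$ to $i+1,\dots,i+t$ modulo $Q$. Each block therefore has the required form with probability at least $2^{-Q^2}$, independently of the others. By a union bound over $B'$, $O'$ and $t$, the coloring fails with probability at most
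\[
(Q+1)\,2^{(2T^2+T)h}\,\bigl(1-2^{-Q^2}\bigr)^{\lfloor h/Q\rfloor^2}.
\]
Since $T$ and $Q$ are fixed, this tends to $0$ as $h\to\infty$.
\end{proof}

For the rest of this section, $\mu$ is a matching that is not $(K,\gamma)$-blocked.

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Fix a pool. Let $p_1\le\dots\le p_b$ be the values of its applicants under $\mu$, and let $w_1\le\dots\le w_{b+Th}$ be the values of its employers. We claim that
\begin{equation}\label{eq:poorest}
p_h+w_h>Q-K-1\ge Q-2K .
\end{equation}
Suppose that $p_h+w_h\le Q-K-1$. Then $t=p_h+K$ is an integer in $\{0,\dots,Q\}$. Apply Lemma~\ref{lem:color} to this $t$, the first $h$ applicants and the first $h$ employers. Match all of $B''\times O''$, which gives each of these agents exactly $Q$ partners. Each applicant gets value $t=p_h+K$, and each employer gets value $Q-t\ge w_h+1$. This deviation $(K,\gamma)$-blocks $\mu$, a contradiction. So \eqref{eq:poorest} holds.

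Let $\ell$ be the number of pairs of $\mu$ inside the pool, and let $s$ be $\lambda$ times the number of favors that the pool's employers receive. Each pair inside the pool gives value $1$ to exactly one of its agents, and favors are the only other source of value for pool agents. Hence
\begin{equation}\label{eq:total}
\begin{aligned}
\ell+s=\sum_i p_i+\sum_i w_i
&\ge\sum_{i=h+1}^{b}(p_i+w_i)+\sum_{i=b+1}^{b+Th}w_i\\
&\ge(b-h)(Q-2K)+Th\,w_b\\
&\ge bQ-3hQ+Th\,w_b ,
\end{aligned}
\end{equation}
where the last step uses $bK=hQ$.

The pool's employers have total capacity $bQ+U$. By \eqref{eq:total}, the number of favors they do is at most
\[
bQ+U-\ell\le U+3hQ+s .
\]
We have $3hQ\le U$ because $T\ge3$. Only the sponsor can do them favors, so $s\le\lambda G\le10DU$. They therefore do at most $2U+10DU\le Y$ favors.

If $s=0$, then \eqref{eq:total} and $\ell\le bQ$ give $Th\,w_b\le3hQ$. Thus $w_b\le3Q/T=3KT$.
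\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Converters have only two different capacities. If $2K-1$ converters are short, then $K$ of them have the same capacity $k\le C$. Take $k$ fresh reserves and match each of them with all $K$ converters. In case~(a) we have $K=1$ and use the converter's own supply. Each reserve gains $K$. Each converter gets value $\kappa k$, and so gains at least $\gamma$. This deviation $(K,\gamma)$-blocks $\mu$, a contradiction.
\end{proof}

In a given branch, let $y_i$ be the number of favors that $c_i$ does in $\mu$, for $0\le i\le d$. Let $y_{d+1}$ be the number of favors done by the pool's employers. Then $c_i$ receives $y_{i+1}$ favors. Its only other source of value is its matches with reserves, so
\begin{equation}\label{eq:converter}
\val_{c_i}(\mu)\le\kappa\bigl(q(c_i)-y_i\bigr)+\lambda y_{i+1}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
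Since $c_i$ is not short, \eqref{eq:converter} gives $\lambda y_{i+1}>\kappa y_i-\gamma$. Substituting $\gamma=\kappa-\lambda$ and dividing by $\lambda$, we get
\[
y_{i+1}-1>\rho\,(y_i-1)\qquad(0\le i\le d).
\]
In particular, $y_i\ge1$ implies $y_{i+1}>y_i$. With Lemma~\ref{lem:pool}, this shows $y_0\le y_1\le\dots\le y_{d+1}\le Y$. If $y_0\ge1$, then $y_1\ge2$ by integrality. It follows that $y_{d+1}-1\ge\rho^d(y_1-1)\ge Y$, a contradiction.
\end{proof}

We can now build the sponsor's deviation.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\mu$ is not $(K,\gamma)$-blocked. By Lemmas~\ref{lem:short} and~\ref{lem:chain}, at most $2(K-1)$ branches do a favor for the sponsor. Each does at most one, because $q(c_0)=1$. Hence $\val_g(\mu)\le2(K-1)\lambda$.

At most $G$ pools receive a favor, and at most $2(K-1)$ branches have a short converter. We can therefore choose $D$ branches with neither property. In each of them, Lemma~\ref{lem:pool} lets us choose $b$ pool employers of value at most $3KT$. We also choose $K-1$ padders of value $0$. For $K\ge2$ these exist because at most $G$ of the $(K-1)(G+1)$ padders receive a favor.

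Define integers $\delta_0=1$ and $\delta_{i+1}=\lceil\rho\delta_i+\rho-1\rceil$ for $0\le i\le d$. Then $\delta_{i+1}<\rho\delta_i+\rho$. Since $\rho+\beta=\rho\beta$, this gives $\delta_{i+1}+\beta<\rho(\delta_i+\beta)$. So for all $i\le d+1$,
\[
\delta_i\le(1+\beta)\rho^{d+1}\le(1+\beta)\rho^2Y .
\]
In each chosen branch put $y_i'=y_i+\delta_i$. By Lemmas~\ref{lem:pool} and~\ref{lem:chain}, we have $y_0'=1$ and
\begin{equation}\label{eq:fits}
y_i'\le(2+\beta)\rho^2Y=12(2+\beta)\rho^2DU\le TU\qquad(0\le i\le d+1).
\end{equation}

We construct $\nu$ as follows, using a different fresh helper or reserve for each match in Steps 1--3.
\begin{enumerate}
\item The sponsor does $4JKT$ favors for each chosen pool employer and $J$ favors for each chosen padder. Since $bKT=U$, these are $4DJU+(K-1)J\le G$ favors in total.
\item In each chosen branch, the chosen pool employers together do $y_{d+1}'$ favors for $c_d$. Their total capacity is $bQ=TU$, which suffices by \eqref{eq:fits}.
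\item In each chosen branch, each $c_i$ does $y_i'$ favors and fills its remaining capacity with reserves from its supply. This is feasible by \eqref{eq:fits} and $y_0'=1$.
\item Each helper and reserve used above is also matched with all $K-1$ chosen padders.
\end{enumerate}
Steps 1--3 use only the capacity of employers that are not padders, so they involve at most $C$ applicants. There are thus enough fresh applicants, and Step~4 respects the padders' capacities. Let $S$ be the set of agents matched in $\nu$. It remains to check their gains.
\begin{itemize}
\item Each applicant was unmatched in $\mu$ and now has $K$ partners that it likes.
\item Each chosen padder goes from value $0$ to $\lambda J\ge1$.
\item Each chosen pool employer in $S$ goes from at most $3KT$ to $4\lambda JKT\ge3KT+1$.
\item Each converter $c_i$ in a chosen branch gets $\kappa(q(c_i)-y_i')+\lambda y_{i+1}'$. By \eqref{eq:converter}, it gains at least $\lambda\delta_{i+1}-\kappa\delta_i\ge\lambda(\rho-1)=\gamma$.
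\item The sponsor gets $\lambda D=2K\lambda+\lambda J\ge\val_g(\mu)+1$.
\end{itemize}
As $\gamma\le1$, the deviation $(S,\nu)$ $(K,\gamma)$-blocks $\mu$. This contradiction proves both parts.
\end{proof}

\section{Tightness Proofs (\S\ref{sec:upper})}\label{app:upper}

We use two known results. The first is Scarf's lemma, in the form used in~\cite{NV18} and~\cite[Lemma~1]{CN26}.

\begin{lem}[Scarf~\cite{Scarf67}]\label{lem:scarf}
Let $H$ be a nonnegative matrix with a positive entry in every column, and let $\theta$ be a positive vector indexed by its rows. Suppose each row $u$ has a strict order $\succ_u$ on the columns $j$ with $H_{uj}>0$. Then there is $z\ge0$ with $Hz\le\theta$ such that every column $j$ has a row $u$ with $H_{uj}>0$, $(Hz)_u=\theta_u$, and $k\succeq_u j$ for every column $k$ with $H_{uk}z_k>0$.
\end{lem}

A family of sets is \emph{laminar} if any two of its members are disjoint or nested. The second result follows from the total unimodularity of the incidence matrix of the union of two laminar families.

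\begin{lem}[Edmonds~\cite{Edmonds70}; see Budish et al.~\cite{BCKM13}]\label{lem:round}
Let $\mathcal L_1$ and $\mathcal L_2$ be laminar families on a finite set $P$, and let $x\in[0,1]^P$. Write $x(F)=\sum_{p\in F}x_p$. There is $\mu\subseteq P$ with $\lfloor x(F)\rfloor\le|\mu\cap F|\le\lceil x(F)\rceil$ for every $F\in\mathcal L_1\cup\mathcal L_2$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $P$ be the set of useful pairs. Other pairs affect no valuation, so it suffices to consider deviations with $\nu\subseteq P$. A split applicant of capacity at most $2$ never gains more than $2$, so we may also ignore all deviations that contain one.

\emph{The fractional solution.} Let $H$ have a row for each agent other than these applicants, and a column for each remaining deviation $(S_j,\nu_j)$. Set $H_{uj}=1$ if $u\in S_j$, and $H_{uj}=0$ otherwise. Row $u$ ranks its columns by $\val_u(\nu_j)$, with higher values first and ties broken arbitrarily. Let $\theta_a=1-1/q(a)$ if $a$ is a split applicant, and let $\theta_u=1$ for every other row.

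Take $z$ from Lemma~\ref{lem:scarf}. For $p\in P$, let $x_p$ be the sum of $z_j$ over all $j$ with $p\in\nu_j$. The row of the employer in $p$ shows that $x_p\le1$. The pairs containing an agent $u$ have total weight at most $\theta_uq(u)$ if $u$ has a row, and weight $0$ otherwise. In particular, this total is at most $q(a)-1$ for every split applicant $a$.

Extend the valuations linearly to $x$, so that $\val_u(x)=\sum_jz_j\val_u(\nu_j)$. All terms of this sum are nonnegative. By Lemma~\ref{lem:scarf}, every remaining deviation $(S,\nu)$ has a member $u$ with
\begin{equation}\label{eq:dominate}
\val_u(x)\ge\theta_u\,\val_u(\nu).
\end{equation}

\emph{Rounding.} For each employer $e$, let $\mathcal L_1$ contain the set of useful pairs containing $e$, and the subset of these in which $e$ likes the applicant.

For each applicant $a$, let $P_a^+$ be its endorsed pairs and $P_a^-$ its other useful pairs. Let $\mathcal L_2$ contain $P_a^+$, $P_a^-$, and the subset of each in which $a$ likes the employer. Let it also contain $\bigcup_{a\in\aff(e)}P_a^+$ for each employer $e$.

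Both families are laminar. Let $\mu$ be given by Lemma~\ref{lem:round}. If $u$ is an employer or an applicant that is not split, then the useful pairs containing $u$ form a set of $\mathcal L_1\cup\mathcal L_2$, so $\mu$ respects $q(u)$. The number of partners of a split applicant $a$ is at most
\[
\lceil x(P_a^+)\rceil+\lceil x(P_a^-)\rceil<x(P_a^+)+x(P_a^-)+2\le q(a)+1,
\]
and hence at most $q(a)$. So $\mu$ is a matching.

\emph{Gains.} Fix a remaining deviation $(S,\nu)$ and a member $u$ satisfying \eqref{eq:dominate}.
\begin{enumerate}
\item Suppose $u$ is an employer. Rounding lowers each of $\own_u$ and $\plc_u$ by less than $1$. Hence $\val_u(\mu)>\val_u(x)-1-\lambda\ge\val_u(\nu)-1-\lambda$.
\item Suppose $u$ is a split applicant. Since $\val_u(\nu)\le q(u)$, \eqref{eq:dominate} gives $\val_u(x)\ge\val_u(\nu)-1$. The pairs that $u$ likes form two sets of $\mathcal L_2$, so $\val_u(\mu)>\val_u(x)-2$. The gain is an integer less than $3$.
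\item Suppose $u$ is an applicant that is not split. The pairs that $u$ likes form one set of $\mathcal L_2$, so $\val_u(\mu)>\val_u(x)-1\ge\val_u(\nu)-1$. The gain is an integer less than $1$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
If $\lambda=0$, then no applicant is split and all gains are integers. The matching of Theorem~\ref{thm:upper} is therefore in the core.

For $\lambda>0$, the lower bounds in (i) and (ii) follow from Theorem~\ref{thm:lower}(a), and the lower bound in (iii) follows from Theorem~\ref{thm:lower}(b). The upper bounds follow from Theorem~\ref{thm:upper}, using $1+\lambda\le2$ for (i). Finally, if $1/\lambda$ is an integer, then every gain is an integer multiple of $\lambda$, as is $1$. A gain less than $1+\lambda$ is then at most $1$.
\end{proof}

\section{Hardness Proof (\S\ref{sec:hard})}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
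Let $r=\lceil1+1/\lambda\rceil$, the least integer with $\lambda r\ge1+\lambda$. Since $\lambda<1$, we have $r\ge3$. We reduce from the following problem: given a family $\mathcal F$ of $r$-element subsets of a set $X$ and an integer $1\le t\le|\mathcal F|$, decide whether $\mathcal F$ contains $t$ pairwise disjoint sets. It is NP-hard for each fixed $r\ge3$, by adding $r-3$ private elements to each set of an instance of Exact Cover by 3-Sets.

\emph{Construction.} Let $W=9(r+1)$. The employers are:
\begin{itemize}
\item $10t$ \emph{sponsors}, each of capacity $W$;
\item $9t$ \emph{groups}, each with $2r-1$ \emph{suppliers} and $2r$ \emph{converters}, all of capacity $1$;
\item one more supplier for each element of $X$ and one more converter for each set of $\mathcal F$, all of capacity $1$.
\end{itemize}
We use links and favors as in \S\ref{sec:lower}. Every sponsor has a link to every supplier in a group. A supplier in a group has links to the converters of that group. The supplier of an element has links to the converters of the sets containing it. Each link $e\to f$ has $2W$ helpers, who like only $e$. In any matching, at least $W$ of them have value $0$.

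Each converter has one affiliated \emph{reserve}. The two like each other, and their pair is endorsed. Each sponsor has a single affiliate, its \emph{candidate}, who likes every converter and whose pairs with converters are endorsed. There are no other likes or endorsements, and all applicants have capacity $1$. For fixed $\lambda$, the construction takes polynomial time.

\emph{If $t$ disjoint sets exist, the core is nonempty.} Select the converters of these sets and one converter from each group. Match these $10t$ converters with the $10t$ candidates, and let each receive $r$ favors from its suppliers. Match every other converter with its reserve. All converters now have value at least $1+\lambda$.

Consider a blocking deviation. Every sponsor already has value $\lambda$, the most it can get, so the deviation contains no sponsor. Without sponsors, a supplier gets value $0$, so the deviation contains no supplier. Without suppliers, a converter gets at most $1+\lambda$, so it contains no converter. But applicants alone get value $0$. Hence no deviation blocks.

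\emph{Otherwise, the core is empty.} Suppose that $\mu$ is in the core. Call a converter \emph{active} if it is matched with a candidate. The reserve of an active converter has value $0$. The converter must then have value at least $1+\lambda$, or the two would block. So every active converter receives at least $r$ favors. Each supplier does at most one favor. It follows that each group has at most one active converter, and that the sets with active converters are pairwise disjoint. There are thus at most $10t-1$ active converters, and some sponsor $g$ and its candidate both have value $0$.

The sponsors do at most $10tW$ favors, so the suppliers of some group receive at most $10W/9$ in total. Take the $r+1$ suppliers of this group who receive the fewest. As $r\ge3$, together they receive at most
\[
\frac{10W}{9}\cdot\frac{r+1}{2r-1}\le\frac{10W}{9}\cdot\frac45=W-(r+1)
\]
favors. The group has more converters than suppliers, so one of its converters $c$ receives no favor and has value at most $1+\lambda$.

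Now let $g$ do, for each of the $r+1$ suppliers, one more favor than that supplier receives in total in $\mu$. This takes at most $W$ favors. Let each of these suppliers do a favor for $c$, and match $c$ with the candidate of $g$. Use only helpers that have value $0$ in $\mu$. The helpers and the candidate gain $1$, and the suppliers and $g$ gain $\lambda$. The converter gets $\lambda(r+1)>1+\lambda$. This deviation blocks $\mu$, a contradiction.

The core is therefore nonempty exactly when $t$ disjoint sets exist. In particular, two intersecting sets and $t=2$ give an instance with an empty core.
\end{proof}

\end{document}
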